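# ON THE CHOICE OF PREASSIGNED GAINS IN THE ROBBINS-MONRO METHOD

Claude

*Autonomous unpublished manuscript*

**1. Summary.** We determine what preassigned gains $a_n$ can achieve in the Robbins-Monro procedure when the slope $\mu$ of the regression function at its root is unknown. The criterion is the asymptotic mean square error of the iterate, and the hypotheses are essentially those of the bounded or the quasi-linear case of Chung [2]. If the gains do not depend on the length $N$ of the experiment, the sequences $c/n$ form a complete class: any sequence is matched or beaten by one of them for all regression functions at once. For nonnegative scalar gains tending to zero, this extends to quasi-linear problems in any dimension. If $N$ is prescribed, the gains $c(n/N)/n$ form a complete class on each compact interval of slopes. The integral of the efficiency against $d\mu/\mu$ is at most 2 in the first case and 4 in the second, and both constants are sharp. If the slope is known within a factor $\kappa$, the minimax inefficiency is $(1+\kappa)^2/(4\kappa)$ in the first case. In the second it is given by a variational formula and lies between $\frac14\log\kappa$ and $1+\frac14\log\kappa$.

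**2. Introduction.** An observation $Y(x)$ at the level $x$ has distribution $H(\cdot\mid x)$ and mean $M(x)$. To find the root $\theta$ of $M(x)=0$, Robbins and Monro [1] start from a constant $x_1$ and put

$$x_{n+1}=x_n-a_ny_n,$$

where $y_n$ is a fresh observation at $x_n$. We write $b_n=E(x_n-\theta)^2$, $\mu=M'(\theta)$, and $\sigma^2$ for the variance of $Y(\theta)$. Throughout we suppose $x_1\ne\theta$, since otherwise zero gains would be perfect.

For $0\le c\le\infty$ put

$$F(\mu,c)=\frac{c^2}{2\mu c-1}\quad\text{if }\frac1{2\mu}<c<\infty,\qquad F(\mu,c)=\infty\quad\text{otherwise.}$$

In his quasi-linear case Chung [2] proved that $nb_n\to\sigma^2F(\mu,c)$ when $a_n=c/n$ and $c$ is large enough. The smallest value of the limit is $\sigma^2/\mu^2$, and it requires $c=1/\mu$. He ends his discussion of linear $M$ by observing that good gains must depend in some measure on the unknown slope. In his bounded case he prescribes other gains, and calls a statistician who holds to $c/n$ "intransigent."

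These remarks suggest two questions. How strongly must the gains depend on $\mu$? And does the intransigent statistician lose anything? One might expect that he does, since a sequence which alternates between large and small gains could serve several slopes in turn.

By a *schedule* we mean a choice, for each $N$, of nonrandom real gains $a_1,a_2,\dots$. They need not be positive, monotone or bounded. The schedule is *open-ended* if the gains do not depend on $N$. Its *efficiency* and its *cost* at $H$ are

$$e(H)=\liminf_{N\to\infty}\frac{\sigma^2}{N\mu^2b_N},\qquad J(H)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}b_n .$$

The second is the normalized expectation of the cost studied by Lai and Robbins [7]. Given $0<\gamma<\Gamma$, with $\kappa=\Gamma/\gamma$, the *price* of a schedule is the supremum of $1/e(H)$ over all $H$ which satisfy Assumptions (I)–(III) of Section 4 and have $\gamma\le\mu\le\Gamma$. Limits in $N$ are always taken with $H$ fixed. The lower bounds on the error need only (I) and (II). Assumption (III), that we are in one of Chung's two cases, is used to attain them.

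Our first case (Sec. 5) is that of open-ended schedules. To each of them corresponds a single $c$ such that $J(H)\ge\sigma^2F(\mu,c)$ for every $H$ (Theorem 4). For nonnegative gains tending to zero, the inequality is strict whenever the cost is finite, unless $a_n$ agrees with $c/n$ in logarithmic mean. Thus the intransigent statistician loses nothing. As regards cost, even advance knowledge of $N$ is of no use (Theorem 3).

Our second case (Sec. 6) concerns the final error when $N$ is prescribed. A schedule now determines a probability density $f$ on $(0,\infty)$, and its efficiency is at most the reciprocal of

$$R_f(\mu)=\int_0^\infty\frac{\mu^2e^{-2\mu s}}{f(s)}\,ds .$$

This yields the complete class and the least price (Theorems 5 and 6). If the length is only known to lie between $N$ and $\rho N$, with $\rho$ fixed, then as $\kappa\to\infty$ it is asymptotically best to ignore everything after $x_N$ (Theorem 7).

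Hodges and Lehmann [3] and Sacks [5] studied the gains $c/n$ further. Dvoretzky [4] found gains which minimize the largest mean square error over a quasi-linear family, and Grimmer and Shen [12] recently found minimax gains for smooth convex minimization. These two results concern a single worst case, and do not compare schedules at every slope. Jain, Nagaraj and Netrapalli [11] showed the value of knowing $N$ in nonsmooth problems.

The closest work we know is that of Ge, Kakade, Kidambi and Netrapalli [9] on least squares. They showed that every open-ended sequence of small gains loses infinitely often a factor of order $\kappa/\log\kappa$, where $\kappa$ is a condition number. They also showed that for prescribed $N$ geometrically decreasing gains lose at most a logarithmic factor. Pan, Ye and Zhang [10] fitted piecewise harmonic gains to a known spectrum by a square-root allocation, which is a forerunner of the densities in Lemma 5. We remove the logarithm from the lower bound of [9], show that for prescribed $N$ a factor $\log\kappa$ cannot be avoided, and find the constants in the scalar problem. We have not found the complete class theorems or the two integral bounds in the literature.

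Full efficiency is attainable by estimating the slope (Venter [6]) or by averaging the iterates (Polyak and Juditsky [8]). Our results measure what is lost when neither is done.

Section 3 contains the analytical lemmas, and Section 4 connects them with the process. The vector case is treated in Section 7, and some consequences are drawn in Section 8. The letter $C$ denotes constants independent of $n$ and $N$.

**3. Lemmas.** Fix a schedule and write $L=\log N$. Let $\epsilon=\epsilon_N$ satisfy $1/L\le\epsilon_N\to0$. We take $\epsilon_N=1/L$, with one exception: for an open-ended schedule with $0\le a_n\to0$ we let $\epsilon_N$ decrease so slowly that

$$\sum_n(a_n-\epsilon_N)^+=o(L).\tag{3.1}$$

Put $\tilde a_n=\min(a_n^+,\epsilon)$ and $T_n=\sum_{k<n}\tilde a_k$. For $\lambda>0$ define $v_n=v_n(\lambda)$ by

$$v_1=\epsilon^2,\qquad v_{n+1}=e^{-2\lambda\tilde a_n}v_n+\tilde a_n^2 .$$

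If $2\lambda\epsilon\le1$, then $e^{-2\lambda\tilde a_n}\le1-\lambda\tilde a_n$, and induction gives

$$v_n\le\epsilon/\lambda.\tag{3.2}$$

One of the intervals $[j,j+1)$, $j=0,1,\dots$, contains $T_n$ for at least $N/(T_N+1)$ indices $n\le N$. Take the first such interval, let $m$ be the first of these indices, and put

$$c_N=T_m/L.$$

This number depends only on the gains. In Lemmas 1–3, $\lambda=\lambda_N$ is any sequence tending to a limit $\mu\in(0,\infty)$.

LEMMA 1. *Let $N\to\infty$ through a sequence along which $c_N\to c\in[0,\infty]$. Then $S=\sum_{n\le N}v_n$ satisfies $\liminf S/L\ge F(\mu,c)$.*

PROOF. The recursion gives

$$\log\frac{v_{n+1}}{v_n}+2\lambda\tilde a_n=-\log\Big(1-\frac{\tilde a_n^2}{v_{n+1}}\Big)\ge\frac{\tilde a_n^2}{v_{n+1}} .\tag{3.3}$$

Summing and using Schwarz's inequality, we obtain for $j\le k$

$$(T_k-T_j)^2\le\Big[2\lambda(T_k-T_j)+\log\frac{v_k}{v_j}\Big]\sum_{j<n\le k}v_n ,\tag{3.4}$$

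and the bracket is nonnegative.

We may suppose that $S/L\to s<\infty$. By (3.2), $\log(v_N/v_1)\le C\log L$. Hence (3.4) with $j=1$, $k=N$ shows that $T_N=O(L)$, and in particular $c<\infty$. At least $N/(T_N+1)$ terms of $S$ are at least $e^{-2\lambda}v_m$. Therefore

$$\log(v_m/v_1)\le-L+C\log L.\tag{3.5}$$

Now take $j=1$, $k=m$ in (3.4). In the limit we get $2\mu c-1\ge0$ and $c^2\le(2\mu c-1)s$. The first inequality gives $c>0$. The second then gives $2\mu c>1$ and $s\ge F(\mu,c)$. ∎

LEMMA 2. *If in Lemma 1 we have $\limsup S/L\le F(\mu,c)<\infty$, then*

$$\sum_{n<N}|\tilde a_n-c/n|=o(L).$$

PROOF. Write $F=F(\mu,c)$ and $\omega=c/F=2\mu-1/c$. By (3.3),

$$r_n:=\log\frac{v_{n+1}}{v_n}+2(\lambda-\omega)\tilde a_n+\omega^2v_{n+1}\ge\frac{(\tilde a_n-\omega v_{n+1})^2}{v_{n+1}} .$$

By (3.5) and the hypothesis,

$$\sum_{n<m}r_n+\omega^2\sum_{m<n\le N}v_n\le\big(-1+2(\mu-\omega)c+\omega^2F+o(1)\big)L=o(L).\tag{3.6}$$

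Schwarz's inequality then gives

$$\sum_{n<m}|\tilde a_n-\omega v_{n+1}|=o(L).\tag{3.7}$$

Since $1/F=\omega(2\mu-\omega)$, we have

$$\delta_n:=\log\frac{v_{n+1}}{v_n}+\frac{v_{n+1}}F=r_n-2(\lambda-\mu)\tilde a_n-2(\mu-\omega)(\tilde a_n-\omega v_{n+1}),$$

so that $\sum_{n<m}|\delta_n|=o(L)$. The sequence $w_n=F/n$ satisfies the same relation with $O(n^{-2})$ in place of $\delta_n$. Subtract the two relations. As $\log(v_{n+1}/w_{n+1})$ and $v_{n+1}-w_{n+1}$ have the same sign,

$$\Big|\log\frac{v_{n+1}}{w_{n+1}}\Big|+\frac{|v_{n+1}-w_{n+1}|}F\le\Big|\log\frac{v_n}{w_n}\Big|+|\delta_n|+\frac C{n^2}.$$

Since $|\log(v_1/w_1)|\le C\log L$, summation yields

$$|\log(v_m/w_m)|=o(L),\qquad\sum_{n<m}|v_{n+1}-w_{n+1}|=o(L).$$

The second relation and (3.7) dispose of the terms $n<m$. The first, with (3.5), gives $\log m=L-o(L)$ and $\log(1/v_m)=O(L)$. Hence $\sum_{m\le n<N}c/n=o(L)$. Finally $T_N-T_m=o(L)$, by (3.6) and by (3.4) with $j=m$, $k=N$. ∎

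LEMMA 3. *Every sequence of values of $N$ has a subsequence for which there is a probability density $f$ on $(0,\infty)$ such that, for every $\mu$ and every $\lambda_N\to\mu$,*

$$\liminf Nv_N\ge R_f(\mu)/\mu^2$$

*along the subsequence.*

PROOF. Put $s_n=T_N-T_{n+1}$, so that

$$v_N=\epsilon^2e^{-2\lambda T_N}+\sum_{n<N}\tilde a_n^2e^{-2\lambda s_n}.$$

Give mass $1/N$ to each $s_n$, $n<N$. Choose the subsequence so that these measures converge vaguely on $[0,\infty)$ to a measure $Q$. Let $f$ be the density of the absolutely continuous part of $Q$.

We may suppose that $Nv_N$ has a finite limit. Then $T_N\to\infty$, because $N\epsilon^2\to\infty$. For continuous $g$ with compact support,

$$N\tilde a_n^2e^{-2\lambda s_n}\ge2\tilde a_ng(s_n)e^{-\lambda s_n}-g(s_n)^2/N.$$

The first terms on the right form a Riemann sum of mesh at most $\epsilon$. Hence

$$\lim Nv_N\ge2\int g(s)e^{-\mu s}ds-\int g^2\,dQ .$$

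By approximation in $L^2(ds+dQ)$, this holds for bounded Borel $g$ with bounded support. Let $g$ vanish on $(B,\infty)$ and on a Lebesgue null set carrying the singular part of $Q$, and let $g=e^{-\mu s}/(f+\delta)$ elsewhere. The right side is then at least $\int_0^Be^{-2\mu s}(f+\delta)^{-1}ds$. Let $\delta\to0$ and $B\to\infty$. If $\int f<1$, we enlarge $f$ to a probability density, which only decreases $R_f$. ∎

LEMMA 4. *For every probability density $f$ we have $R_f\ge1$ and*

$$\int_0^\infty\frac{d\mu}{\mu R_f(\mu)}\le4 .$$

PROOF. The first assertion is Schwarz's inequality. The same inequality gives, when $R_f(\mu)<\infty$,

$$1=\Big(\int_0^\infty4\mu^2se^{-2\mu s}ds\Big)^2\le R_f(\mu)\int_0^\infty16\mu^2s^2e^{-2\mu s}f(s)\,ds .$$

Divide by $\mu R_f(\mu)$ and integrate, using $\int_0^\infty16\mu s^2e^{-2\mu s}d\mu=4$. ∎

The quantity $\log R_f(\mu)$ is the Rényi divergence of order 2 of the exponential density $\mu e^{-\mu s}$ from $f$. The next lemma is a weighted instance of the known minimax theorem for such divergences (Sibson [13]; see also [14]). We include its short proof.

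LEMMA 5. *Let $w\ge0$ be continuous and not identically zero on $[\gamma,\Gamma]$. For a probability measure $\pi$ on this interval put*

$$G_\pi(s)=\int w(\mu)\mu^2e^{-2\mu s}d\pi(\mu),\qquad Z_\pi=\int_0^\infty G_\pi(s)^{1/2}ds .$$

*Then, with the convention $0\cdot\infty=0$,*

$$\min_f\ \sup_{\gamma\le\mu\le\Gamma}w(\mu)R_f(\mu)=\max_\pi Z_\pi^2 .$$

*The minimum is attained by $f=G_\pi^{1/2}/Z_\pi$, where $\pi$ attains the maximum.*

PROOF. By dominated convergence $Z_\pi$ is weakly continuous, so a maximizing $\pi$ exists. For every $f$, Schwarz's inequality gives $\int wR_f\,d\pi=\int G_\pi/f\ge Z_\pi^2$.

Conversely let $\pi_t=(1-t)\pi+t\delta_\mu$. The quotient $(G_{\pi_t}^{1/2}-G_\pi^{1/2})/t$ has a nonpositive integral. By concavity it increases, as $t\downarrow0$, to $(G_{\delta_\mu}-G_\pi)/(2G_\pi^{1/2})$. Monotone convergence gives $\int G_{\delta_\mu}G_\pi^{-1/2}\le Z_\pi$. For the stated $f$ this says $w(\mu)R_f(\mu)\le Z_\pi^2$. ∎

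**4. Comparison with the linear case.** From now on we measure $x$ from the root, so that $\theta=0$. We write $\xi=Y(x)-M(x)$.

ASSUMPTION (I). $M$ is Borel measurable, $M(0)=0$, $M'(0)=\mu>0$, and $0<M(x)/x\le K$ for $x\ne0$.

ASSUMPTION (II). $E\xi^4$ is bounded in $x$. The variance $\sigma^2(x)=E\xi^2$ is bounded away from zero and is continuous at $0$, where its value is $\sigma^2$.

ASSUMPTION (III). One of the following holds.

(a) *Bounded case.* The $Y(x)$ are uniformly bounded, and $\inf_{|x|>\delta}|M(x)|>0$ for each $\delta>0$.

(b) *Quasi-linear case.* $M(x)/x$ is bounded away from zero, and each moment of $\xi$ is bounded in $x$.

Our first theorem shows that nothing is to be gained from negative gains, from large gains, or from the shape of $M$ away from the root.

THEOREM 1. *Let $H$ satisfy (I) and (II). For any schedule there are $\lambda_N\to\mu$ and $\tau_N\to\sigma$ such that, for all large $N$ and all $n$,*

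$$b_n\ge\tau_N^2\,v_n(\lambda_N).$$

PROOF. Fix $\lambda>\mu$ and $0<\tau<\tau_1<\sigma$. It suffices to prove $b_n\ge\tau^2v_n(\lambda)$ whenever $\epsilon$ is below a threshold independent of the gains. We can then let $\lambda$ and $\tau$ approach their limits slowly.

Choose $D$ so large that

$$\sup_{x\ne0}\frac{M(x)/x}{1+Dx^2/4}<\lambda .$$

Put $\psi(x)=x^2/(1+Dx^2)$ and $B_n=E\psi(x_n)$, so that $B_n\le b_n$.

Let $z=x-aM(x)$. If $0\le a\le1/(2K)$, then $|x|/2\le|z|\le|x|$. Since $d\log\psi/d\log|x|=2/(1+Dx^2)$, we have for $x\neq0$

$$\log\frac{\psi(x)}{\psi(z)}\le\frac{2a}{1-aK}\cdot\frac{M(x)/x}{1+Dx^2/4}.$$

If $a<0$, then $|z|\ge|x|$. Thus $\psi(z)\ge e^{-2\lambda a^+}\psi(x)$ for all small $|a|$.

As $\psi'''$ is bounded,

$$E\psi(z-a\xi)\ge\psi(z)+\tfrac12a^2\sigma^2(x)\psi''(z)-C|a|^3 .$$

The factor $\frac12\sigma^2(x)\psi''(z)$ is bounded, and it tends to $\sigma^2$ as $x\to0$, uniformly for small $|a|$. Outside any neighborhood of $0$, $\psi$ is bounded away from zero. Hence there is an $\epsilon_1>0$ such that

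$$B_{n+1}\ge\big(e^{-2\lambda a_n^+}-Ca_n^2\big)B_n+\tau_1^2a_n^2\qquad\text{if }|a_n|\le\epsilon_1,\tag{4.1}$$

with a positive coefficient of $B_n$.

By (II) and the Paley-Zygmund inequality, there are $r,p>0$, independent of $x$, such that two independent copies of $\xi$ differ by at least $2r$ with probability at least $2p$. So $\xi$ differs from any given constant by at least $r$ with probability at least $p$. Therefore

$$B_{n+1}\ge p\,\psi(\epsilon_1r)\qquad\text{if }|a_n|>\epsilon_1.\tag{4.2}$$

We now prove $B_n\ge\tau^2v_n$ by induction, for small $\epsilon$. It holds for $n=1$ because $x_1\ne0$. If $|a_n|>\epsilon_1$, the step follows from (4.2) and (3.2). If $|a_n|\le\epsilon_1$, then (4.1) and (3.2) give

$$B_{n+1}\ge\tau^2e^{-2\lambda a_n^+}v_n+(\tau_1^2-C\tau^2v_n)a_n^2\ge\tau^2\big(e^{-2\lambda a_n^+}v_n+a_n^2\big).$$

The last parenthesis is plainly at least $v_{n+1}$ when $a_n\le\epsilon$. It is so also when $a_n>\epsilon$, since by (3.2) the function $e^{-2\lambda a}v_n+a^2$ increases for $a\ge\epsilon$. ∎

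The converse is needed only for smooth schedules. Its proof follows the moment method of [2], and for constant $c$ the limit is the classical one.

THEOREM 2. *Let $H$ satisfy (I)–(III). Let $c(t)$ be positive and continuous on $[0,1]$, with $2\mu c(0)>1$. If $a_n=c(n/N)/n$ for $n<N$, then*

$$\lim Nb_N=\sigma^2\int_0^1\frac{c(t)^2}{t^2}\exp\Big(-2\mu\int_t^1\frac{c(r)}r\,dr\Big)dt.\tag{4.3}$$

*In particular, $a_n=c/n$ gives $nb_n\to\sigma^2F(\mu,c)$ whenever $2\mu c>1$.*

PROOF. Let $w(x)=\sinh x$ in case (a) and $w(x)=x$ in case (b). In both cases $|w|\ge|x|$ and $Mw'/w\ge K_0$ for some $K_0>0$. Choose an integer $p\ge2$ with $pK_0\min c\ge3$. For bounded $a>0$, Taylor's formula gives

$$E\,w(x-aY(x))^{2p}\le(1-2pK_0a)w^{2p}+Ca^2\big(w^{2p}+w^{2p-2}+a^{2p-2}\big),$$

where $w=w(x)$ on the right. In case (a) we have used $|\sinh(x+h)|\le C(|\sinh x|+|h|)$ for bounded $h$. In case (b) we have used $E|Y(x)|^k\le C(1+|x|^k)$.

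By Young's inequality, $Caw^{2p-2}\le\frac12pK_0w^{2p}+C'a^p$. Thus $z_n=Ew(x_n)^{2p}$ satisfies $z_{n+1}\le(1-3/n)z_n+Cn^{-3}$ beyond an index independent of $N$. Induction gives $Ex_n^{2p}\le z_n\le Cn^{-2}$.

For each $\delta>0$ we have

$$|xM(x)-\mu x^2|\le\delta x^2+C_\delta x^{2p},\qquad|EY(x)^2-\sigma^2|\le\delta+C_\delta x^{2p}.$$

Insert these in $b_{n+1}=b_n-2a_nE[x_nM(x_n)]+a_n^2Ey_n^2$. It follows that, for each $\eta>0$ and $n\ge n_1(\eta)$, $b_{n+1}$ lies between the two numbers

$$e^{-2(\mu\pm\eta)a_n}b_n+(\sigma^2\mp\eta)a_n^2 .$$

Take $\eta$ small and $q\in(1,2)$ with $q<2(\mu-\eta)c(0)$. Then

$$\exp\Big(-2(\mu-\eta)\sum_{n<j<N}a_j\Big)\le C(n/N)^q.$$

Iterate from $n_1$ to $N$ and multiply by $N$. The term containing $b_{n_1}$ tends to zero. The remaining sums are integrals of step functions dominated by $Ct^{q-2}$. They converge to the right side of (4.3), with $\mu\pm\eta$ and $\sigma^2\mp\eta$ in place of $\mu$ and $\sigma^2$. Let $\eta\to0$. ∎

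**5. First case.** We begin with a statement about cost in which the gains may still depend on $N$.

THEOREM 3. *Take any schedule, and let $N\to\infty$ through a sequence along which $c_N\to c\in[0,\infty]$. Then for every $H$ satisfying (I) and (II),*

$$\liminf\frac1{\log N}\sum_{n\le N}b_n\ge\sigma^2F(\mu,c).$$

PROOF. Combine Theorem 1 and Lemma 1. ∎

THEOREM 4. *To every open-ended schedule corresponds a number $c\in(0,\infty)$ such that, for every $H$ satisfying (I) and (II),*

$$\limsup nb_n\ge J(H)\ge\sigma^2F(\mu,c).\tag{5.1}$$

*Hence the gains $c/n$ are at least as good, in both efficiency and cost, at every $H$ satisfying (I)–(III).*

*If $0\le a_n\to0$, then $c$ can be so chosen that in addition either*

$$\sum_{n\le N}|a_n-c/n|=o(\log N),\tag{5.2}$$

*or the second inequality in (5.1) is strict for every $H$ with $J(H)<\infty$.*

PROOF. The first inequality is obvious. If $J$ is identically infinite, any $c$ will do. Otherwise Theorem 3 shows that every limit point of $c_N$ lies in $(0,\infty)$ and satisfies (5.1). The comparison with $c/n$ follows from Theorem 2 if $2\mu c>1$. If $2\mu c\le1$, the given schedule has infinite cost and zero efficiency.

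For the last assertion, note that $F(\mu,\cdot)$ is strictly convex where it is finite, since $4\mu^2F=y+2+1/y$ with $y=2\mu c-1$. If $c_N$ has two distinct limit points, their mean therefore satisfies (5.1) strictly whenever $J(H)<\infty$.

Suppose instead that $c_N\to c$, and that $J(H)=\sigma^2F(\mu,c)<\infty$ for one $H$. By Theorem 1 the hypothesis of Lemma 2 holds. That lemma and (3.1) give (5.2). ∎

COROLLARY. *Under (I) and (II), the efficiency of an open-ended schedule is bounded by a function $\bar e(\mu)$ of the slope alone, with*

$$\int_0^\infty\bar e(\mu)\,\frac{d\mu}\mu=2.$$

*The constant cannot be reduced. The least price of an open-ended schedule is $(1+\kappa)^2/(4\kappa)$, and it is attained by*

$$a_n=\frac1{2n}\Big(\frac1\gamma+\frac1\Gamma\Big).$$

PROOF. By (5.1) we may take

$$\bar e(\mu)=\frac1{\mu^2F(\mu,c)}=\Big[1-\Big(1-\frac1{c\mu}\Big)^2\Big]^+.$$

Its integral is $\int_{1/2}^\infty(2y^{-2}-y^{-3})\,dy=2$. Under (I)–(III) it is attained by $c/n$ wherever it is positive. The largest value of $|1-1/(c\mu)|$ on $[\gamma,\Gamma]$ is least when $c=\frac12(1/\gamma+1/\Gamma)$, and it then equals $(\kappa-1)/(\kappa+1)$. ∎

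REMARK. Drawing the gains at random before the experiment does not evade (5.1). Take $\epsilon_N=1/L$. Along a subsequence the random $c_N$ converge in law on $[0,\infty]$ to some $c^*$. By Skorokhod's representation we may couple the gains for different $N$ so that the convergence is almost sure. Theorem 3 and the inequalities of Fatou and Jensen then bound the cost below by $\sigma^2EF(\mu,c^*)\ge\sigma^2F(\mu,Ec^*)$.

**6. Second case.** The gains may now depend on $N$, and only the final error counts.

THEOREM 5. *Take any schedule.*

(i) *Under (I) and (II), its efficiency is bounded by a function $\bar e(\mu)$ of the slope alone, with*

$$\int_0^\infty\bar e(\mu)\,\frac{d\mu}\mu\le4 .$$

(ii) *Given $[\gamma,\Gamma]$, there is a continuous nonincreasing function $c(t)$ on $[0,1]$, with values in $[1/\Gamma,1/\gamma]$, such that the gains $c(n/N)/n$ are at least as efficient at every $H$ which satisfies (I)–(III) and has $\gamma\le\mu\le\Gamma$.*

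PROOF. By Theorem 1 and Lemma 3 there is a density $f_0$ with

$$e(H)\le1/R_{f_0}(\mu)\tag{6.1}$$

for every $H$. Lemma 4 now gives (i).

We next show how to realize any density $f=G_\pi^{1/2}/Z_\pi$ of Lemma 5. Let $\mu_0$ be the least point of the support of $w\,d\pi$. The ratio $-f'(s)/f(s)$ is the mean of $\mu$ under the weights $w\mu^2e^{-2\mu s}d\pi$. So it is at most $\Gamma$, is nonincreasing, and tends to $\mu_0$. Define $c(t)$ by

$$t=\int_s^\infty f(r)\,dr,\qquad c(t)=\frac t{f(s)}=\int_0^\infty\frac{f(s+r)}{f(s)}\,dr,\qquad c(0)=\frac1{\mu_0}.\tag{6.2}$$

This function is continuous and nonincreasing, with values in $[1/\Gamma,1/\gamma]$. Since $f(s)\le Ce^{-\mu_0s}$, finiteness of $R_f(\mu)$ implies $2\mu c(0)>1$. Also $\int_t^1c(r)\,dr/r=s$, so the integral in (4.3) equals $R_f(\mu)/\mu^2$. By Theorem 2 the gains $c(n/N)/n$ have

$$e(H)=1/R_f(\mu)\qquad\text{whenever }R_f(\mu)<\infty.\tag{6.3}$$

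To prove (ii), let $\gamma_0$ be the infimum of those $\mu\in[\gamma,\Gamma]$ for which $R_{f_0}(\mu)<\infty$. If there are none, there is nothing to prove. The function $w=1/R_{f_0}$ is continuous on $[\gamma_0,\Gamma]$, by monotone and dominated convergence. Apply Lemma 5 on this interval. Since $wR_{f_0}\le1$, the minimizing density satisfies $R_f\le R_{f_0}$ there. Below $\gamma_0$ the given schedule has zero efficiency. Thus (ii) follows from (6.1) and (6.3). ∎

THEOREM 6. *The least price of a schedule is*

$$P(\kappa)=\max_\pi\Big[\int_0^\infty\Big(\int\mu^2e^{-2\mu s}\,d\pi(\mu)\Big)^{1/2}ds\Big]^2,$$

*where $\pi$ ranges over the probability measures on $[\gamma,\Gamma]$. It is attained by the gains $c(n/N)/n$ obtained through (6.2) from a maximizing $\pi$. For every $\kappa>1$,*

$$\tfrac14\log\kappa\le P(\kappa)\le1+\tfrac14\log\kappa .\tag{6.4}$$

*Consequently the constant 4 in Theorem 5 cannot be reduced.*

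PROOF. The first two assertions follow from (6.1), (6.3) and Lemma 5 with $w=1$. Lemma 4 gives the left half of (6.4). By a change of scale in $s$ we may take $\gamma=1$ and $\Gamma=\kappa$.

If $\kappa\le2$, the Corollary gives

$$P(\kappa)\le1+\frac{(\kappa-1)^2}{4\kappa}\le1+\frac{\kappa-1}{4\kappa}\le1+\tfrac14\log\kappa.$$

If $\kappa>2$, put $\beta=(1-3e^{-2})/(1-e^{-1})$ and

$$g(s)=\begin{cases}\beta e^{\kappa s}/\kappa,&0<s<1/\kappa,\\ 4s,&1/\kappa\le s\le\frac12,\\ 2e^{s-1/2},&s>\frac12.\end{cases}$$

On $(0,1/\kappa)$ the convex function $g(s)-4s$ changes sign once, from plus to minus, and its integral against $e^{-2\kappa s}$ is zero. Its integral against $e^{-2\mu s}$ is therefore nonpositive for $\mu\le\kappa$.

On $(\frac12,\infty)$ it changes sign once, from minus to plus, and its integral against $e^{-2s}$ is zero. Its integral against $e^{-2\mu s}$ is therefore nonpositive for $\mu\ge1$.

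Hence, for $1\le\mu\le\kappa$,

$$\int_0^\infty\mu^2e^{-2\mu s}g(s)\,ds\le\int_0^\infty4\mu^2se^{-2\mu s}ds=1 .$$

The density $f=1/(Zg)$ thus has $R_f\le Z$ on $[1,\kappa]$, where

$$Z=\int_0^\infty\frac{ds}{g(s)}=\frac{(1-e^{-1})^2}{1-3e^{-2}}+\frac14\log\frac\kappa2+\frac12=\frac14\log\kappa+0.9994\ldots$$

This proves (6.4). For the minimax schedule, any bound $\bar e$ has integral at least $(\log\kappa)/P(\kappa)$, which tends to 4 as $\kappa\to\infty$. ∎

Suppose finally that the experiment may end anywhere between $N$ and $\rho N$. Let $P(\kappa,\rho)$ be the infimum over all schedules of

$$\sup_H\ \limsup_{N\to\infty}\ \max_{N\le n\le\rho N}\ n\mu^2b_n/\sigma^2,\tag{6.5}$$

where $H$ ranges over the same family as in the definition of price.

THEOREM 7. *For fixed $\rho>1$, $P(\kappa,\rho)\sim\frac14\rho\log\kappa$ as $\kappa\to\infty$.*

PROOF. Use the gains of Theorem 6 for $n<N$ and zero gains afterwards. This shows $P(\kappa,\rho)\le\rho P(\kappa)$.

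Conversely, let $P$ be the value of (6.5) for some schedule. We have $P\ge1$ by (6.1), and we may suppose $P\le\rho\log\kappa$. Put $N'=\lfloor\rho N\rfloor$.

Apply Theorem 1 to a linear $M$ of slope $\Gamma$ with normal errors. For large $N$ we get $\lambda_N\le2\Gamma$, and $v_n\le2P/(\Gamma^2N)$ for $N\le n\le N'$. Moreover

$$v_{n+1}-v_n\ge\tilde a_n^2-4\Gamma\tilde a_nv_n\ge\tfrac12\tilde a_n^2-8\Gamma^2v_n^2 .$$

Summation gives $\sum_{N\le n<N'}\tilde a_n^2\le68\rho P^2/(\Gamma^2N)$. By Schwarz's inequality, $T_{N'}-T_N\le9\rho P/\Gamma$.

For every $\lambda$ we have $v_{N'}(\lambda)\ge e^{-2\lambda(T_{N'}-T_N)}v_N(\lambda)$. Theorem 1 and Lemma 3 therefore provide a density $f$ with

$$P\ge\rho\,e^{-18\rho P\mu/\Gamma}R_f(\mu),\qquad\gamma\le\mu\le\Gamma .$$

On the interval $[\gamma,\Gamma/\log^2\kappa]$ the exponential is at least $e^{-18\rho^2/\log\kappa}$, which tends to 1. By Lemma 4 the supremum of $R_f$ on this interval is at least $\frac14\log(\kappa/\log^2\kappa)$. ∎

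**7. Vector case.** Let $x$ and $Y(x)$ lie in $\mathbb R^d$, the gains remaining scalar. Write $P_n=Ex_nx_n^T$ and $b_n=\operatorname{tr}P_n$. We do not require the Jacobian to be symmetric, so the problem does not split into scalar ones, and Lemma 1 is replaced by a different argument.

ASSUMPTION (IV). $M$ is Borel measurable, $M(x)=Ax+o(|x|)$ as $x\to0$, $|M(x)|\le K|x|$, and $x^TM(x)\ge K_0|x|^2$ with $K_0>0$. Each moment of $\xi$ is bounded in $x$. The covariance matrix of $\xi$ has trace at least $\sigma_0^2>0$ and is continuous at $0$, where its value $\Sigma$ is positive definite.

THEOREM 8. *To every open-ended schedule with $0\le a_n\to0$ corresponds a number $c\in(0,\infty)$ with the following property. Let $H$, of any dimension, satisfy (IV) and have $J(H)<\infty$. Then the integral*

$$V=c\int_0^\infty e^{r/c}e^{-rA}\Sigma e^{-rA^T}dr$$

*converges, and for every positive semidefinite matrix $W$,*

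$$\limsup n\operatorname{tr}(WP_n)\ge\limsup\frac1{\log N}\sum_{n\le N}\operatorname{tr}(WP_n)\ge\operatorname{tr}(WV).\tag{7.1}$$

*With the gains $c/n$ instead, $nP_n\to V$.*

PROOF. In this proof $T_n$, $m$ and $c_N$ are formed from $a_n$ in place of $\tilde a_n$. All $b_n$ are positive, and for large $n$

$$b_{n+1}\ge e^{-3Ka_n}b_n+\sigma_0^2a_n^2 .\tag{7.2}$$

Finiteness of the cost therefore implies $T_n\to\infty$. We proceed in four stages.

(i) *Linearization.* Of the gains, this stage uses only $0\le a_n\to0$ and $T_n\to\infty$. Put

$$U_n(\lambda)=e^{-\lambda T_n}+\sum_{k<n}a_k^2e^{-\lambda(T_n-T_{k+1})}.$$

This tends to zero for every $\lambda>0$, and $U_n(3K)\le Cb_n$ by (7.2).

For small $a$, the vector $z=x-aM(x)$ has $|z|^2\le e^{-K_0a}|x|^2$. For an integer $p\ge2$, Taylor's formula gives $E|z-a\xi|^{2p}\le|z|^{2p}+C(a^2|z|^{2p-2}+a^{2p})$. By Hölder's inequality, $z_n=(E|x_n|^{2p})^{1/p}$ thus satisfies $z_{n+1}\le e^{-K_0a_n}z_n+Ca_n^2$ for large $n$. Hence $b_n\le z_n\le CU_n(K_0)\to0$.

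Define $\eta\in(0,1)$ by $K_0=3K\eta+\frac12K_0(1-\eta)$. Hölder's inequality also gives

$$U_n(K_0)\le U_n(3K)^\eta\,U_n(K_0/2)^{1-\eta}\le Cb_n^\eta .$$

Taking $p>1/\eta$, we obtain $E|x_n|^{2p}=o(b_n)$. Since $|x||M(x)-Ax|\le\delta|x|^2+C_\delta|x|^{2p}$ for every $\delta>0$, it follows that

$$P_{n+1}=e^{-a_nA}(P_n+a_n^2\Sigma)e^{-a_nA^T}+o(a_nb_n+a_n^2).\tag{7.3}$$

Fix $B>0$, and iterate (7.3) over the indices $k<n$ with $T_n-T_k\le B$. By (7.2), these have $b_k\le Cb_n$ and $\sum a_k^2\le Cb_n$. With $\varphi(r)=\operatorname{tr}(We^{-rA}\Sigma e^{-rA^T})\ge0$, we get

$$\operatorname{tr}(WP_n)\ge\sum_{k<n,\ T_n-T_k\le B}a_k^2\,\varphi(T_n-T_k)-o(b_n).\tag{7.4}$$

(ii) *Choice of $c$.* The inequality in (3.3) needs only a lower bound in the recursion, so the argument of Lemma 1 applies to (7.2). It gives $T_N=O(L)$ and $b_m\le N^{-1+o(1)}$. Since $e^{-3KT_m}\le Cb_m$, the numbers $c_N$ are eventually bounded away from $0$ and $\infty$. They depend only on the gains. Let $c$ be a limit point, and let $N\to\infty$ so that $c_N\to c$. (If no $H$ has finite cost, any $c$ will do.)

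(iii) *The lower bound.* Fix $h\in(0,1)$. Let $I_j$ be the set of $n$ with $jh\le T_n<(j+1)h$, and let $n_j$ be the number of its elements. As $a_n\to0$, the sum of the gains over $I_j$ tends to $h$. So for $j\ge j_0$,

$$\sum_{k\in I_j}a_k^2\ge h^2(1-h)^2/n_j .\tag{7.5}$$

Put $j_1=\lfloor T_m/h\rfloor\sim cL/h$, and fix an integer $i\ge1$. By (7.2), (7.5) and the bound on $b_m$, we have $n_j\ge N^{1-o(1)}$ for $j_1-i\le j<j_1$. The product of the ratios $n_{j+i}/n_j$ over $j_0\le j<j_1-i$ telescopes, and is therefore at least $N^{i-o(1)}$. The inequality of the arithmetic and geometric means gives

$$\sum_{j_0\le j<j_1-i}\frac{n_{j+i}}{n_j}\ge(1-o(1))\,\frac{cL}h\,e^{ih/c}.$$

Now sum (7.4) over $n\le N$, keeping the pairs $k\in I_j$, $n\in I_{j+i}$ for these $j$. The error terms total $o(L)$. Hence

$$\liminf\frac1L\sum_{n\le N}\operatorname{tr}(WP_n)\ge(1-h)^2\sum_{1\le i\le B/h-1}ch\,e^{ih/c}\min_{|r-ih|\le h}\varphi(r).$$

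Let $h\to0$ and then $B\to\infty$. This proves (7.1), and the choice $W=I$ shows that $V$ is finite.

(iv) *The gains $c/n$.* Since $V$ is finite and $\Sigma$ is positive definite, all eigenvalues of $cA$ have real part greater than $\frac12$. The operator $\mathcal LX=cAX+cXA^T-X$ thus has its spectrum in the open right half-plane, and $\mathcal LV=c^2\Sigma$. For $a_n=c/n$, relation (7.3) shows that $\Delta_n=nP_n-V$ satisfies

$$\Delta_{n+1}=(I-\mathcal L/n)\Delta_n+o\big((1+\|\Delta_n\|)/n\big).$$

In a suitable norm, $\|I-\mathcal L/n\|\le1-\delta/n$ for some $\delta>0$ and all large $n$. Therefore $\Delta_n\to0$. ∎

**8. Consequences.** The two integral bounds express how strongly the gains must depend on the unknown slope. On the scale of $\log\mu$ a schedule has a limited total of efficiency to distribute, and prescribing the length of the experiment doubles the limit. The larger benefit of prescribing it is that the total can then be spread almost evenly. An open-ended schedule is confined under one of the curves $(2c\mu-1)^+/(c\mu)^2$. For a slope known within a factor of 100, the least price is about 25.5 in the first case and less than 2.16 in the second.

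The lower bounds apply to the least squares problem of [9]. Suppose the regressors have finite fourth moments and second moment matrix $A$, with eigenvalues $\mu_1,\dots,\mu_d>0$. Suppose the errors are independent of the regressors, with mean zero and variance $\tau^2$. In the stochastic gradient method, the mean square error along the $i$th eigenvector satisfies

$$b^{(i)}_{n+1}\ge(1-\mu_ia_n)^2b^{(i)}_n+\tau^2\mu_ia_n^2 .$$

It is therefore at least the error of a scalar linear problem with $\sigma^2=\tau^2\mu_i$.

Assume that the initial error has a nonzero component along each eigenvector, and divide the excess prediction error $\sum_i\mu_ib_N^{(i)}$ by the classical value $d\tau^2/N$. By Theorem 3, for any open-ended schedule the upper limit of this ratio is at least

$$\min_c\ \frac1d\sum_i\mu_i^2F(\mu_i,c).$$

For $d=2$ with eigenvalue ratio $\kappa$, this exceeds $\kappa/8$, which improves on the order $\kappa/\log\kappa$ found in [9]. By Theorem 1, Lemma 3 and Schwarz's inequality, for any schedule whatever the lower limit of the ratio is at least

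$$\Big[\int_0^\infty\Big(\frac1d\sum_i\mu_i^2e^{-2\mu_is}\Big)^{1/2}ds\Big]^2 .$$

This holds even if the spectrum and the length of the experiment are both known.

We have not treated matrix gains or gains which depend on the observations, and we make no claim for problems in which $\kappa$ grows with $N$.
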